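# The Cost of Contracting an Arrow in a Homogeneous Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arrow contraction, introduced by Matveev and Portegies, shortens one arrow of a homogeneous diagram of probability spaces and keeps the conditioned diagrams unchanged up to isomorphism. Their construction moves the sub-diagram to be preserved by a bounded entropy distance, and leaves an arrow whose entropy is at most doubly logarithmic in the size of that sub-diagram. We remove the dependence on the size and prove matching lower bounds for minimal full diagrams, that is, for tuples of $n+1\ge3$ random variables. Within this class, the worst-case asymptotic entropy distance needed to shorten the arrow to entropy $h>0$ has order $2^n\ln\frac1{1-e^{-h}}$. For $h\le1$ it equals $(2^{n-1}-1)\ln\frac1h+O(2^n)$. Making the arrow an isomorphism within this class can cost an amount proportional to the entropy of the diagram. The examples are tuples of matrices whose sum has corank one.

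## 1. Introduction

Matveev and Portegies introduced *arrow contraction* in [MP19] and applied it to the entropic cone in [MP20]. Their theorem on tropical diagrams rests on a proposition about a single finite diagram [MP19, Section 3.2].

The proposition starts from a homogeneous $\mathbf G$-diagram in which a sub-diagram $\mathcal X$, with initial space $X_0$, is coupled to a space $U$. It replaces the pair $(\mathcal X,U)$ by a pair $(\mathcal X',V)$ such that
$$
\mathcal X'|v\cong\mathcal X|u\ \text{ for all }u,v,\qquad
\mathbf k(\mathcal X,\mathcal X')\le20|\mathbf G|,\qquad
[V|X_0']\le4\ln\ln|X_0|. \tag{1.1}
$$
Here $\mathbf k$ is the intrinsic entropy distance and $[V|X'_0]$ is the conditional entropy, which we call the *height*. The arrow has become an isomorphism precisely when the height is zero.

This article asks how far the two inequalities in (1.1) can be improved when the isomorphisms are kept. Theorem 3.1 shows that $4\ln\ln|X_0|$ can be replaced by $0.01$. Theorem 3.3 shows that it cannot be replaced by a quantity tending to zero, if tuples of three or more random variables are to be contracted to tuples of random variables. For such tuples the two theorems determine the trade-off between the height and the asymptotic entropy distance up to a constant factor, with the exact leading term at small heights. Theorem 3.4 treats height zero.

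The phenomenon is already visible for three random variables.

### 1.1. Two examples

#### 1.1.1. An almost perfect contraction

Let $(X_1,X_2,U)$ be uniformly distributed on the triples of $d\times d$ matrices over $\mathbb F_q$ whose sum has corank one. Think of $d$ as fixed and of $q$ as large. The matrices $X_1$ and $X_2$ are independent. Given $U=u$, the pair is a random edge of a bipartite graph of density about $1/q$.

Keep only the $q$ values $u=vE_{11}$, $v\in\mathbb F_q$, where $E_{11}$ is a matrix unit. The determinant of $x_1+x_2+vE_{11}$ is an affine function of $v$. Its slope is a cofactor, which is nonzero for all but a fraction $O(1/q)$ of the pairs $(x_1,x_2)$. Every pair with nonzero slope lies in exactly one of the $q$ graphs.

Hence the new pair $(X_1',X_2')$ is within $O(1/q)$ of uniform in total variation, and the height is $O(q^{-1}\ln q)$. By the local estimate of [MP19], recalled in Section 4, the entropy distance is $O(d^2q^{-1}\ln q)$.

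#### 1.1.2. A perfect contraction

To reach height zero one may append $V$ to $X_1'$. This moves the diagram by about $\ln q$, which is the whole mutual information between $(X_1,X_2)$ and $U$.

In view of the first example this looks wasteful. Nevertheless, for large $d$ it is nearly optimal among all triples $(X_1',X_2',V)$, on arbitrary alphabets, whose conditioned pairs are copies of the same graph. The reason is that the graph cannot be packed. For $q\ge16$ and $d\ge5$, any two copies of it on the same two vertex classes share at least a fraction $1/(2q)$ of their edges, however the vertices are relabelled. This is a special case of Lemma 5.1.

Arrow contraction descends from the work of Ahlswede and Körner [AK77] and its use in [MMRV02]. Those results control entropies, as do the recent spectral bounds on extension profiles in [MR26]. We are not aware of an earlier improvement of (1.1), or of a lower bound for it.

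Several ingredients have precedents. The random choice of fibres is taken from [MP19]. Our local estimate is a variant, for group actions, of Tao's uniformisation theorem [Tao10, Theorem 4.1], and we prove it by a greedy coupling in the manner of Thorisson [Tho96]. In the lower bounds we make two variables conditionally independent, as in the conditional information inequalities of [ZY97] and [KR13]. The latter paper also exhibits a gap between zero and almost zero conditional entropy.

Fourier analysis of the rank function goes back to Delsarte [Del78] and is used for communication lower bounds in [LSWW14, SS24]. The positivity step in Section 5.4 adapts an argument from the theory of Lancaster distributions [SB67]. For random graphs, the failure of packing is studied in [BJS14].

The new point is a correlation inequality for arbitrarily relabelled, partially overlapping copies of one homogeneous diagram. It shows that, in the worst case, no arrangement of the fibres does essentially better than a random one.

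## 2. Preliminaries

### 2.1. Diagrams of probability spaces

We use the language of [MP18, MP19]. Probability spaces are finite, and *reductions* are measure-preserving maps. We write $[X]$, $[X|Y]$ and $[X:Y|Z]$ for entropy, conditional entropy and conditional mutual information, in natural units.

#### 2.1.1. Indexing categories and diagrams

An *indexing category* $\mathbf G$ is a finite poset in which any two objects have a least common ancestor. The number of its objects is $|\mathbf G|$. The descendants of an object $i$, including $i$, form the *ideal* $\lceil i\rceil$. Its ancestors form the *co-ideal* $\lfloor i\rfloor$.

A $\mathbf G$-*diagram* is a commutative diagram of probability spaces and reductions indexed by $\mathbf G$. We regard its spaces as random variables on the initial space. A diagram is *minimal* if any two of its spaces jointly determine their least common ancestor. It is *homogeneous* if its automorphism group is transitive on every space.

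The *full* category $\mathbf\Lambda_n$ consists of the nonempty subsets of $\{1,\dots,n\}$. A minimal $\mathbf\Lambda_n$-diagram is the same thing as an $n$-tuple of random variables, together with all the joint variables $X_S=(X_i)_{i\in S}$.

#### 2.1.2. Entropy distances

For $\mathbf H$-diagrams $\mathcal X$ and $\mathcal X'$, the *intrinsic entropy distance* is
$$
\mathbf k(\mathcal X,\mathcal X')=\inf\sum_{i\in\mathbf H}\big([X_i|X_i']+[X_i'|X_i]\big),
$$
where the infimum is over all couplings of the initial spaces. It satisfies the triangle inequality [MP18]. The *asymptotic entropy distance* is
$$
\boldsymbol\kappa(\mathcal X,\mathcal X')=\lim_{m\to\infty}\tfrac1m\mathbf k\big(\mathcal X^m,(\mathcal X')^m\big)\le\mathbf k(\mathcal X,\mathcal X'),
$$
where powers denote independent products.

### 2.2. Matrices over a finite field

Let $\mathbb M$ be the set of $d\times d$ matrices over $\mathbb F_q$, and let $\xi(m)=\dim\ker m$ be the corank. The number of matrices of rank $r$ is
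$$
\binom dr_{\!q}\prod_{i<r}(q^d-q^i)\ \ge\ q^{r(2d-r)}\prod_{i\ge1}(1-2^{-i})\ \ge\ \tfrac14q^{r(2d-r)}. \tag{2.1}
$$
So the fraction $p_s$ of matrices of corank $s$ is at least $\frac14q^{-s^2}$. Put $p=p_1$ and $\lambda=\ln(1/p)$. A union bound over the lines in $\mathbb F_q^d$ gives $p<1/(q-1)$. Therefore
$$
\ln(q-1)<\lambda\le\ln4q. \tag{2.2}
$$
We denote by $F$ the indicator function of $\{\xi=1\}$, and by $f=F/p$ the corresponding probability density.

## 3. The Cost of Contraction

### 3.1. Contractions, Height and Cost

#### 3.1.1. Contractions

A fan $X_0\leftarrow Z_0\to U$ in a $\mathbf G$-diagram $\mathcal Z$ is *admissible* if:

- $Z_0$ is the initial space and is determined by the pair $(X_0,U)$;
- every space of $\mathcal Z$ lies in $\lceil X_0\rceil$ or in $\lfloor U\rfloor$.

We put $\mathcal X=\lceil X_0\rceil$ and denote its indexing category by $\mathbf H$. If $\mathcal Z$ is homogeneous, the conditioned diagrams $\mathcal X|u$, called the *fibres*, are all isomorphic.

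A *contraction* of a homogeneous $\mathcal Z$ is a $\mathbf G$-diagram $\mathcal Z'$ in which the corresponding fan $X_0'\leftarrow Z_0'\to V$ is admissible and $\mathcal X'=\lceil X_0'\rceil$ satisfies
$$
\mathcal X'|v\cong\mathcal X|u\qquad\text{for all }u\in U,\ v\in V.
$$
It need not be homogeneous. Its *height* is $[Z_0'|X_0']=[V|X_0']$, and its *cost* is $\boldsymbol\kappa(\mathcal X,\mathcal X')$.

We will use the quantities
$$
\psi(h)=\ln\frac1{1-e^{-h}},\qquad
\theta(\mathbf H)=|\mathbf H|-1-\max_i|\lceil i\rceil|.
$$
The maximum is over the non-initial objects of $\mathbf H$, and is zero if there are none. In particular
$$
\theta_n:=\theta(\mathbf\Lambda_n)=2^{n-1}-1.
$$

#### 3.1.2. Determinantal diagrams

In the $\mathbf\Lambda_{n+1}$-diagram of a tuple $(X_1,\dots,X_n,U)$ we always use the admissible fan with $X_0=(X_1,\dots,X_n)$. Then $\mathbf H=\mathbf\Lambda_n$.

For $n\ge2$, let $\mathcal Z_{n,q,d}$ be the diagram of a tuple distributed uniformly on
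$$
\{(x_1,\dots,x_n,u)\in\mathbb M^{n+1}:\ \xi(x_1+\dots+x_n+u)=1\}.
$$
Translations with sum zero, together with simultaneous left and right multiplications by invertible matrices, act transitively on this set. Thus $\mathcal Z_{n,q,d}$ is minimal and homogeneous. Any $n$ of the $n+1$ variables are independent and uniform, and
$$
[X_0:U]=\lambda,\qquad \ln|X_0|=nd^2\ln q.
$$

### 3.2. The Upper Bound

**Theorem 3.1.** *Let $X_0\leftarrow Z_0\to U$ be an admissible fan in a homogeneous diagram $\mathcal Z$.*

*(i) For every $h>0$ there is a contraction of height at most $h$ with*
$$
\boldsymbol\kappa(\mathcal X,\mathcal X')\le2|\mathbf H|\,\psi(h),\qquad
\mathbf k(\mathcal X,\mathcal X')\le2|\mathbf H|\,(\psi(h)+5).
$$

*(ii) For every $0\le h\le1$ there is a contraction of height at most $h$ with*
$$
\mathbf k(\mathcal X,\mathcal X')\le\theta(\mathbf H)\min\big\{\ln\tfrac1h,\ [X_0:U]\big\}+12|\mathbf H|.
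$$

*If $\mathcal Z$ is minimal, then so are these contractions.*

Since $\psi(0.01)<5$, part (i) gives (1.1) with height $0.01$. The theorem follows from the next proposition, whose proof is in Section 4.

**Proposition 3.2.** *Let $\mathcal X$ be a homogeneous $\mathbf H$-diagram and let $\mu$ be the uniform measure on its initial space. Let $\mathcal X'$ have the same sets and maps, and initial probability measure $g\mu$. Put $Q=\int g^2\,d\mu$. Then*
$$
\mathbf k(\mathcal X,\mathcal X')\le2|\mathbf H|(\ln2Q+4),\qquad
\boldsymbol\kappa(\mathcal X,\mathcal X')\le2|\mathbf H|\ln Q.
$$

*Proof of Theorem 3.1.* If $U$ lies in $\lceil X_0\rceil$, the height is already zero and we take $\mathcal Z'=\mathcal Z$. Otherwise $\mathbf G$ is the disjoint union of $\mathbf H$ and $\lfloor U\rfloor$.

Put $\rho=e^{-[X_0:U]}$. By homogeneity, each $X_0|u$ is uniform on a subset of $X_0$ of measure $\rho$, and each $x\in X_0$ lies in a fraction $\rho$ of these subsets.

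(i) Let $N$ be the largest integer with $(N-1)\rho\le e^h-1$, so that $N\rho>e^h-1$. For atoms $u_1,\dots,u_N\in U$ put
$$
M(x)=|\{v:\ x\in X_0|u_v\}|,\qquad g=\frac M{N\rho}.
$$
For independent uniform atoms, the expectation of $\int M^2d\mu$ is $N\rho\,(1+(N-1)\rho)$. Fix atoms for which the integral is at most this value. Then
$$
\int Mg\,d\mu\le e^h,\qquad \int g^2d\mu\le1+\frac1{N\rho}\le e^{\psi(h)}. \tag{3.1}
$$

Let $V$ be uniform on $\{1,\dots,N\}$. Draw $z$ from $Z_0|u_V$, and let $z_i$ be its image in the space indexed by $i$. Define $\mathcal Z'$ by the random variables $z_i$ for $i\in\mathbf H$ and $(z_i,V)$ for $i\in\lfloor U\rfloor$.

Then $\mathcal X'|v=\mathcal X|u_v$, and $(X_0',V)$ determines $(z,V)$. So $\mathcal Z'$ is a contraction. Its height is $\int g\ln M\,d\mu$, which is at most $h$ by Jensen's inequality and (3.1). The initial measure of $\mathcal X'$ is $g\mu$, so Proposition 3.2 gives both distance bounds.

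(ii) Start from the construction above with height bound $\ln2$. It has
$$
N\le2/\rho,\qquad \int Mg\,d\mu\le2,\qquad \mathbf k(\mathcal X,\mathcal X')\le2|\mathbf H|(\ln4+4)<11|\mathbf H|.
$$
Put $N'=\min\{N,\lceil1/h\rceil\}$, with $N'=N$ if $h=0$. We claim that some colouring $w:\{1,\dots,N\}\to\{1,\dots,N'\}$ satisfies
$$
[V\,|\,X_0',w(V)]\le h.
$$
If $N'=N$, take an injective colouring. Otherwise, since $\ln t\le t-1$, the left side is at most the expected number of indices $v'\ne V$ that have the colour of $V$ and whose fibre contains the point $X_0'$. The average of this quantity over all colourings is $(\int Mg\,d\mu-1)/N'\le h$. This proves the claim.

Let $\mathbf P$ be the complement in $\mathbf H$ of an ideal attaining the maximum in the definition of $\theta(\mathbf H)$. If $|\mathbf H|=1$, put $\mathbf P=\mathbf H$. The set $\mathbf P$ has $\theta(\mathbf H)+1$ objects, contains the initial object of $\mathbf H$, and is closed under taking ancestors in $\mathbf H$.

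Replace $z_i$ by $(z_i,w(V))$ for all $i\in\mathbf P$. The result is a contraction $\mathcal Z''$ of height at most $h$, and
$$
\mathbf k(\mathcal X',\mathcal X'')\le\sum_{i\in\mathbf P}[w(V)|X_i']\le\ln2+\theta(\mathbf H)\ln N'.
$$
Here the term $\ln 2$ bounds the contribution of the initial object. Since $\ln N'\le\ln2+\min\{\ln\frac1h,[X_0:U]\}$, the triangle inequality gives (ii).

Finally, let $k$ be the least common ancestor of $i$ and $j$. Ideals are closed under least common ancestors. Hence, if $k\in\lfloor U\rfloor$, then $i$ or $j$ lies in $\lfloor U\rfloor$, and if $k\in\mathbf P$, then $i$ or $j$ lies in $\mathbf P$. Any label appended at $k$ is therefore also appended at $i$ or at $j$, and both constructions preserve minimality. ∎

### 3.3. The Lower Bounds

**Theorem 3.3.** *For every $h>0$ there is a prime power $q$ such that, for all sufficiently large $d$ and all $n\ge2$, every minimal contraction of $\mathcal Z_{n,q,d}$ of height at most $h$ satisfies*
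$$
\boldsymbol\kappa(\mathcal X,\mathcal X')\ \ge\ \theta_n\max\big\{\ln\tfrac1h-4,\ 10^{-6}e^{-h}\big\}.
$$

**Theorem 3.4.** *Let $n\ge2$ and $q\ge d\ge20$. Every minimal contraction of $\mathcal Z_{n,q,d}$ of height at most $q^{-2d}$, in particular every one of height zero, satisfies*
$$
\boldsymbol\kappa(\mathcal X,\mathcal X')\ \ge\ \theta_n\Big(\big(1-\tfrac5{\sqrt d}\big)[X_0:U]-\ln2d\Big).
$$

Thus, for minimal contractions of full diagrams, the coefficient $\theta_n$ in Theorem 3.1(ii) is optimal in front of both terms of the minimum. For $d=100$, Theorem 3.4 and (2.2) give a cost of at least
$$
\theta_n\Big(\frac{\ln|X_0|}{2\cdot10^4\,n}-6\Big),
$$
which is linear in the entropy of $X_0$.

For a minimal homogeneous $\mathbf\Lambda_{n+1}$-diagram, take the infimum of the costs of its minimal contractions of height at most $h$. Let $D_n(h)$ be the supremum of this quantity over all such diagrams.

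**Corollary 3.5.** *There is an absolute constant $c>0$ such that for all $n\ge2$ and $h>0$*
$$
c\,2^n\psi(h)\le D_n(h)\le2^{n+1}\psi(h).
$$
*For $0<h\le1$ we have $D_n(h)=(2^{n-1}-1)\ln\frac1h+O(2^n)$. The last formula also holds if the cost is measured by $\mathbf k$.*

*Proof.* We have $\psi(h)\le\ln(2/h)$ for $h\le1$, and $\psi(h)\le2e^{-h}$ for $h\ge1$. So the maximum in Theorem 3.3 is at least a constant multiple of $\psi(h)$. Now combine Theorems 3.1 and 3.3 with $\boldsymbol\kappa\le\mathbf k$. ∎

#### 3.3.1. Stacks

Both lower bounds reduce to statements about three random variables. Call a map *balanced* if all points of its target have equally many preimages.

A *$(q,d)$-stack* is a triple of finite-valued random variables $(A,B,V)$ with the following structure. For each $v\in V$ there are sets $A_v,B_v$, of sizes $n_A,n_B$ independent of $v$, and balanced maps $x_v:A_v\to\mathbb M$ and $y_v:B_v\to\mathbb M$. Given $V=v$, the pair $(A,B)$ lies in $A_v\times B_v$, and there
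$$
\Pr(a,b\,|\,v)=\frac{f(x_v(a)+y_v(b))}{n_An_B}.
$$
Given $V=v$, the variables $A$ and $B$ are uniform on $A_v$ and $B_v$. Hence $[A:B|V]=\lambda$.

**Lemma 3.6.** *Suppose $\mathcal Z_{n,q,d}$ has a minimal contraction of height at most $h$ and cost $\theta_n\tau$. Then there is a $(q,d)$-stack with*
$$
[V|AB]\le h,\qquad[A:B]\le\tau,\qquad[A:V]+[B:V]\le\tau,\qquad[V]\le\tau+\lambda+h.
$$

*Proof.* By minimality, the contraction is the diagram of a tuple $(X_1',\dots,X_n',V)$. An isomorphism $\mathcal X'|v\cong\mathcal X|0$ provides bijections $\phi_{v,i}$ from the support of $X_i'|v$ to $\mathbb M$. They carry the conditional law of the tuple to the uniform law on $\{\xi(x_1+\dots+x_n)=1\}$.

There are $\theta_n$ partitions of $\{1,\dots,n\}$ into two nonempty sets $S,T$. For each of them $(X_S',X_T',V)$ is a stack, with $x_v=\sum_{i\in S}\phi_{v,i}$ and $y_v=\sum_{i\in T}\phi_{v,i}$. Moreover, $[V|X_S'X_T']$ is the height.

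In any coupling of $\mathcal X$ with $\mathcal X'$,
$$
[X_S'|X_S]+[X_T'|X_T]\ \ge\ \max\big\{[X_S':X_T'],\ \ [X_S']-[X_S]+[X_T']-[X_T]\big\}.
$$
The first of these two bounds uses the independence of $X_S$ and $X_T$. So the sum of the right side over all partitions is at most $\mathbf k(\mathcal X,\mathcal X')$. Applying this to powers shows that the sum is at most $\boldsymbol\kappa(\mathcal X,\mathcal X')$. For some partition, therefore, the maximum is at most $\tau$.

Since $[X_S'|V]=[X_S|U]=[X_S]$, we have $[X_S']-[X_S]=[X_S':V]$, and likewise for $T$. This gives the first three inequalities. The fourth follows from the identity
$$
[A:B]=[A:B|V]+[A:V]+[B:V]-[V]+[V|AB], \tag{3.2}
$$
which holds for any three random variables. ∎

The following two propositions are proved in Section 5.

**Proposition 3.7.** *Fix $q\ge16$, $K>0$ and $\varepsilon>0$. If $d$ is sufficiently large, then every $(q,d)$-stack with $[V]\le K$ satisfies*
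$$
\text{(i)}\quad[A:B]\ge\lambda-2q\,[V|AB]-\varepsilon,\qquad\qquad
\text{(ii)}\quad[A:B]\ge\frac{e^{-K}}{40q}-\varepsilon.
$$

**Proposition 3.8.** *Let $q\ge d\ge20$. Every $(q,d)$-stack with $[V|AB]\le q^{-2d}$ and $[A:V]+[B:V]\le\lambda$ satisfies*
$$
[A:B]\ge\big(1-\tfrac5{\sqrt d}\big)\lambda-\ln2d.
$$

*Proof of Theorem 3.3.* It suffices to find a value of $q$ for each of the two terms in the maximum. Write the cost as $\theta_n\tau$ and take the stack from Lemma 3.6.

For the second term, let $q=16$ and $K=1+\ln64+h$. We may assume $\tau\le1$, and then $[V]\le K$. Proposition 3.7(ii) with $\varepsilon=e^{-K}/1280$ gives $\tau\ge e^{-K}/1280\ge10^{-6}e^{-h}$.

The first term is negative unless $h\le1/32$. In that case let $q$ be the power of two with $\frac1{4h}<q\le\frac1{2h}$, so that $q\ge16$. Let $K=\ln\frac1h+\ln4q+1$. We may assume $\tau\le\ln\frac1h$, and then $[V]\le K$. Proposition 3.7(i) with $\varepsilon=1$ gives
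$$
\tau\ge\ln(q-1)-2\ge\ln\tfrac1h-4.\qquad∎
$$

*Proof of Theorem 3.4.* Write the cost as $\theta_n\tau$. If $\tau>\lambda$, there is nothing to prove. Otherwise apply Proposition 3.8 to the stack from Lemma 3.6. ∎

#### 3.3.2. The role of the assumptions

The lower bounds need minimality. In the construction of Theorem 3.1(i) with $h=\ln2$, one may replace the space $X_0'$ by $Z_0'$. This gives a contraction of height zero at distance less than $12|\mathbf H|$. However, $X_0'$ is then in general no longer the joint variable of its descendants, as it must be in applications to the entropic cone.

The lower bounds also use the exact isomorphism of fibres required in (1.1). They make no assertion about the tropical contraction theorem of [MP19], in which the fibres only have to be close.

## 4. Local Estimate for Homogeneous Diagrams

The local estimate of [MP19, Section 4] concerns two distributions on one diagram of sets, at total variation distance $\alpha\in[0,1]$. It bounds their entropy distance by $2|\mathbf H|(\alpha\ln|X_0|+h_2(\alpha))$, where $h_2$ is the binary entropy. The factor $\ln|X_0|$ is what forces the double logarithm in that paper's argument. In a homogeneous diagram we can avoid it by moving mass along automorphisms.

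*Proof of Proposition 3.2.* Note that $Q\ge1$. We construct functions $0\le g_j\le g$ and $0\le r_j\le1$ on $X_0$ with a common integral $m_j$, starting from $g_0=g$ and $r_0=1$.

Given $g_j$ and $r_j$, choose $\gamma_{j+1}\in\operatorname{Aut}(\mathcal X)$ to maximise the integral of
$$
t_{j+1}=\min\{g_j,\ r_j\circ\gamma_{j+1}\}.
$$
Put $g_{j+1}=g_j-t_{j+1}$ and $r_{j+1}=r_j-t_{j+1}\circ\gamma_{j+1}^{-1}$.

For $a\ge0$ and $0\le r\le1$ we have $\min\{a,r\}\ge ra/(1+a)$. By transitivity, the average of $r_j(\gamma x)$ over all automorphisms $\gamma$ is $m_j$. Hence, as long as $m_j>0$, the Cauchy–Schwarz inequality gives
$$
m_j-m_{j+1}\ \ge\ m_j\int\frac{g_j}{1+g_j}\,d\mu\ \ge\ \frac{m_j^3}{\int g_j(1+g_j)\,d\mu}\ \ge\ \frac{m_j^3}{2Q}.
$$
It follows that $m_{j+1}^{-2}\ge m_j^{-2}+1/Q$, and so $m_j\le(1+j/Q)^{-1/2}$. In particular
$$
\sum_{j\ge1}t_j=g,\qquad\sum_{j\ge1}t_j\circ\gamma_j^{-1}=1.
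$$

Draw a pair $(x,J)$ with probability $t_J(x)\mu(x)$. Then $x$ has law $g\mu$ and $\gamma_Jx$ has law $\mu$, which couples $\mathcal X'$ with $\mathcal X$. Because $\gamma_J$ is an automorphism of the whole diagram, $X_i$ and $X_i'$ determine each other once $J$ is known. Therefore $\mathbf k(\mathcal X,\mathcal X')\le2|\mathbf H|\,[J]$.

Put $Y=1+(J-1)/Q$. Since $\Pr(J>j)=m_j$, we have $\Pr(Y\ge y)\le y^{-1/2}$ for $y\ge1$, and so $\mathbb E\ln Y\le2$. The numbers
$$
\frac Q{(j+Q-1)(j+Q)},\qquad j\ge1,
$$
sum to one, and the one with $j=J$ is at least $1/(2QY^2)$. By Gibbs' inequality,
$$
[J]\le\mathbb E\ln(2QY^2)\le\ln2Q+4.
$$
This proves the first bound.

The power $\mathcal X^m$ is homogeneous, and the density $g^{\otimes m}$ has second moment $Q^m$. Apply the first bound to it, divide by $m$ and let $m\to\infty$ to obtain the second. ∎

## 5. Proof of Propositions 3.7 and 3.8

### 5.1. The decoupled pair

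Fix a $(q,d)$-stack with $q\ge16$ and $d\ge5$. Put $\pi_v=\Pr(V=v)$ and $R_v=A_v\times B_v$. Let $\sigma$ be the measure that gives every pair $(a,b)$ the mass $1/(n_An_B)$, so that $\sigma(R_v)=1$. For a function $g$ on $\mathbb M$, define a function on $R_v$ by
$$
g^v(a,b)=g(x_v(a)+y_v(b)).
$$

The next lemma describes how two members of a stack overlap. Its proof is postponed to Section 5.4. A *rectangle* is a product set.

**Lemma 5.1.** *Let $C\subset R_v\cap R_{v'}$ be a rectangle, where $v=v'$ is allowed. For functions $g_1,g_2$ on $\mathbb M$ write $\langle g_1,g_2\rangle=\int_Cg_1^v\,g_2^{v'}\,d\sigma$.*

*(i) If $\sigma(C)\ge\zeta:=q^{10-2d}$, then $\langle f,F\rangle\ge\sigma(C)/(2q)$.*

*(ii) There is a decomposition $f=1+\ell+e$ into real functions, depending only on $q$ and $d$, such that*
$$
\langle f,1\rangle=\sigma(C)+o(1),\quad
\langle e,\ell\rangle=o(1),\quad
\langle\ell,\ell\rangle\ge-o(1),\quad
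\langle\ell^2,1\rangle\ge\tfrac15\sigma(C)-o(1).
$$
*The error terms are bounded by a function of $q$ and $d$ that tends to zero as $d\to\infty$ with $q$ fixed.*

Given $V=v$, let $(\tilde A,\tilde B)$ be uniform on $R_v$. We call it the *decoupled pair*. The pairs $(\tilde A,V)$ and $(\tilde B,V)$ have the same laws as $(A,V)$ and $(B,V)$, while $[\tilde A:\tilde B|V]=0$. Subtracting the two instances of (3.2) and using $[\tilde A:\tilde B]\ge0$ gives
$$
[A:B]\ \ge\ \lambda+[V|AB]-[V|\tilde A\tilde B]. \tag{5.1}
$$

### 5.2. Proof of Proposition 3.7

Suppose first that $V$ takes at most $N$ values. Here $N$ is fixed, and the terms $o(1)$ may depend on $N$ and $q$.

#### 5.2.1. Cells

Classify the points $a$ by the set $\{v:a\in A_v\}$, and the points $b$ by the set $\{v:b\in B_v\}$. A *cell* is a product of two classes that lies in at least one $R_v$. There are at most $4^N$ cells, and every $R_v$ is a disjoint union of cells.

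For a cell $C$, sums over $v$ below run over those $v$ with $C\subset R_v$. Put
$$
W_C=\sum_v\pi_v,\qquad\pi_v^C=\frac{\pi_v}{W_C},\qquad G=\sum_v\pi_v^Cf^v\ \text{ on }C.
$$
On $C$, the laws of $(\tilde A,\tilde B)$ and $(A,B)$ have densities $W_C$ and $W_CG$ with respect to $\sigma$. The posterior probabilities of $v$ are $\pi_v^C$ and $\pi_v^CF^v/(pG)$ respectively. Thus
$$
[V|\tilde A\tilde B]=\sum_{C,v}\pi_v\,\sigma(C)\ln\frac1{\pi_v^C},\qquad
[V|AB]=\sum_{C,v}\pi_v\int_Cf^v\ln\frac{pG}{\pi_v^C}\,d\sigma. \tag{5.2}
$$
All the summands are nonnegative. For each cell, $\sum_v\pi_v\ln(1/\pi_v^C)\le\ln N$.

#### 5.2.2. The estimate for small heights

Suppose $\pi_v^C<1$. At the points of $C$ where $f^v\ne0$,
$$
pG=\pi_v^C+\sum_{v'\ne v}\pi_{v'}^CF^{v'}\in[\pi_v^C,1].
$$
By concavity of the logarithm on this interval,
$$
\ln\frac{pG}{\pi_v^C}\ \ge\ \frac{\sum_{v'\ne v}\pi_{v'}^CF^{v'}}{1-\pi_v^C}\,\ln\frac1{\pi_v^C}.
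$$
If $\sigma(C)\ge\zeta$, Lemma 5.1(i) now gives
$$
\int_Cf^v\ln\frac{pG}{\pi_v^C}\,d\sigma\ \ge\ \frac{\sigma(C)}{2q}\ln\frac1{\pi_v^C}.
$$
This also holds trivially when $\pi_v^C=1$. The cells with $\sigma(C)<\zeta$ contribute at most $4^N\zeta\ln N=o(1)$ to $[V|\tilde A\tilde B]$. Hence $[V|\tilde A\tilde B]\le2q[V|AB]+o(1)$, and (5.1) yields
$$
[A:B]\ge\lambda-2q[V|AB]-o(1). \tag{5.3}
$$

#### 5.2.3. The estimate for large heights

Write $\tilde{\mathbb E}$ for the expectation over the decoupled pair. By (5.2),
$$
\lambda+[V|AB]=\tilde{\mathbb E}\,G\ln G+\sum_{C,v}\pi_v\ln\frac1{\pi_v^C}\int_Cf^vd\sigma.
$$
By Lemma 5.1(ii), the last sum equals $[V|\tilde A\tilde B]+o(1)$.

We have $\tilde{\mathbb E}G=1$ and $0\le G\le4q$. On this interval, Taylor's formula gives $t\ln t\ge t-1+(t-1)^2/(8q)$. So (5.1) implies
$$
[A:B]\ge\frac1{8q}\tilde{\mathbb E}(G-1)^2-o(1).
$$

On each cell write $G-1=L+E$, where $L=\sum_v\pi_v^C\ell^v$ and $E=\sum_v\pi_v^Ce^v$. Expand the products $EL$ and $L^2$ cell by cell. Lemma 5.1(ii) shows that $\tilde{\mathbb E}\,EL=o(1)$, and that the off-diagonal terms of $\tilde{\mathbb E}L^2$ sum to at least $-o(1)$. Keeping the diagonal terms, we obtain
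$$
\tilde{\mathbb E}(G-1)^2\ \ge\ \tilde{\mathbb E}L^2+2\tilde{\mathbb E}\,EL\ \ge\ \frac15\sum_{C,v}W_C\,\sigma(C)(\pi_v^C)^2-o(1).
$$
Since $W_C(\pi_v^C)^2\ge\pi_v^2$ and $\sigma(R_v)=1$, the sum is at least $\sum_v\pi_v^2$. By Jensen's inequality this is at least $e^{-[V]}$. Therefore
$$
[A:B]\ge\frac{e^{-[V]}}{40q}-o(1). \tag{5.4}
$$

#### 5.2.4. Removing the bound on the number of values

Now assume only that $[V]\le K$. Take $N$ so large that $\eta:=K/\ln N<1/2$. By Markov's inequality, the event $\Omega=\{\pi_V\ge1/N\}$ has probability at least $1-\eta$.

Conditioned on $\Omega$, the triple is a stack $(A^*,B^*,V^*)$ in which $V^*$ takes at most $N$ values. It satisfies
$$
[A:B]\ge\Pr(\Omega)[A^*:B^*]-h_2(\eta),\qquad
\Pr(\Omega)[V^*|A^*B^*]\le[V|AB],\qquad
\Pr(\Omega)[V^*]\le K.
$$
Applying (5.3) and (5.4) to this stack gives
$$
[A:B]\ge\lambda-\eta\ln4q-2q[V|AB]-h_2(\eta)-o(1),
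$$
$$
[A:B]\ge\frac{1-\eta}{40q}\,e^{-K/(1-\eta)}-h_2(\eta)-o(1).
$$
Choose first $N$ and then $d$ sufficiently large, in terms of $q$, $K$ and $\varepsilon$. ∎

### 5.3. Proof of Proposition 3.8

Here $d$ need not be large compared with $q$, and there may be too many cells. We work with the intersections of two rectangles instead.

#### 5.3.1. The decoupled pair nearly determines $V$

Let $V'$ be a conditionally independent copy of $V$ given $(\tilde A,\tilde B)$. The pair $(V,V')$ is exchangeable, and $(\tilde A,\tilde B)\in R_V\cap R_{V'}$. Consequently
$$
\mathbb E\ln\frac1{\sigma(R_V\cap R_{V'})}\le[\tilde A\tilde B:V'|V]\le[\tilde A\tilde B:V]\le[A:V]+[B:V]\le\lambda\le\tfrac32\ln q.
$$
The second inequality uses the conditional independence of $V$ and $V'$, and the third uses that of $\tilde A$ and $\tilde B$. Markov's inequality and $d\ge20$ give
$$
\Pr\big(\sigma(R_V\cap R_{V'})<\zeta\big)\le\frac3{2(2d-10)}\le\frac1d.
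$$

Call $v$ *crowded* if there is $v'\ne v$ with $\pi_{v'}\ge\pi_v$ and $\sigma(R_v\cap R_{v'})\ge\zeta$. Given a crowded value $V=v$, Lemma 5.1(i) shows that, with probability at least $\zeta/(2q)$, the pair $(A,B)$ lies in $R_{v'}$ and has $F^{v'}(A,B)=1$. On that event the posterior probability of $v$ is at most $1/2$. Therefore
$$
q^{-2d}\ge[V|AB]\ge\Pr(V\text{ is crowded})\cdot\frac{\zeta\ln2}{2q},
$$
and $V$ is crowded with probability at most $3q^{-9}$.

If $V\ne V'$ and $\sigma(R_V\cap R_{V'})\ge\zeta$, then one of the two values is crowded. Hence
$$
\Pr(V\ne V')\le\frac1d+6q^{-9}\le\frac2d. \tag{5.5}
$$

#### 5.3.2. Comparison with the product of the marginals

Put
$$
W(a,b)=\sum_{v:\,(a,b)\in R_v}\pi_v,\qquad w_A(a)=\sum_{v:\,a\in A_v}\pi_v,\qquad w_B(b)=\sum_{v:\,b\in B_v}\pi_v.
$$
With respect to $\sigma$, the decoupled pair has density $W$, and the product of the laws of $A$ and $B$ has density $w_Aw_B$.

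Given $V$ and the decoupled pair, the probability that $V'=V$ is $\pi_V/W$. By (5.5), it follows that $W(\tilde A,\tilde B)>2\pi_V$ with probability at most $4/d$. Also $\tilde{\mathbb E}(w_Aw_B/W)\le1$, so $w_Aw_B>dW/2$ with probability at most $2/d$. Together these give
$$
\Pr\big(w_A(\tilde A)w_B(\tilde B)>d\pi_V\big)\le6/d. \tag{5.6}
$$

We transfer this bound to $(A,B)$. Condition on $V=v$, and let $\eta_v$ be the conditional probability of the event in (5.6). If $\eta_v<1$, let $t$ be the largest value of $w_A$ on $A_v$ for which $\Pr(w_A\ge t)>\sqrt{\eta_v}$. Then
$$
\Pr(w_A>t)\le\sqrt{\eta_v},\qquad\Pr(t\,w_B>d\pi_v)\le\sqrt{\eta_v}.
$$
The first bound holds by the maximality of $t$, and the second by the conditional independence of $\tilde A$ and $\tilde B$. Each bound involves only one marginal, so both hold for $(A,B)$ as well. Outside these two events $w_Aw_B\le d\pi_v$.

Thus the conditional probability that $w_A(A)w_B(B)>d\pi_v$ is at most $2\sqrt{\eta_v}$. This is trivially true also when $\eta_v=1$. By concavity of the square root,
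$$
\Pr\big(w_A(A)w_B(B)>d\pi_V\big)\le2\sqrt{6/d}\le5/\sqrt d.
$$

Consider the set
$$
\mathcal E=\bigcup_v\{(a,b)\in R_v:\ F^v(a,b)=1,\ \ w_A(a)w_B(b)\le d\pi_v\}.
$$
Under the law of $(A,B)$ it has probability $P\ge1-5/\sqrt d$. Under the product of the marginals it has probability at most $\sum_vp\,d\,\pi_v=d\,e^{-\lambda}$. The data processing inequality for relative entropy gives
$$
[A:B]\ge P\,(\lambda-\ln d)-\ln2\ge\big(1-\tfrac5{\sqrt d}\big)\lambda-\ln2d.\qquad∎
$$

### 5.4. Proof of Lemma 5.1

The idea is that the characters of rank one and those of higher rank span spaces of very different dimensions. No relabelling can correlate the rank-one part of one copy with the higher part of another. A positivity argument then prevents the two rank-one parts from being substantially anticorrelated.

#### 5.4.1. Radial functions

Fix a nontrivial additive character $\chi$ of $\mathbb F_q$, and put $\chi_T(m)=\chi(\operatorname{tr}T^{\top}m)$ for $T\in\mathbb M$. Expand functions on $\mathbb M$ as $g=\sum_T\hat g(T)\chi_T$. The mean $\bar g$ and the $L^2$-norm $\|g\|$ refer to the uniform probability measure.

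Call $g$ *radial* if it depends only on $\xi$. Then $\hat g(T)$ depends only on the rank of $T$, and Parseval's identity with (2.1) gives
$$
|\hat g(T)|\le2q^{1/2-d}\|g\|\ \text{ if }\operatorname{rk}T\ge1,\qquad
|\hat g(T)|\le2q^{2-2d}\|g\|\ \text{ if }\operatorname{rk}T\ge2. \tag{5.7}
$$

Choose a uniformly random line in $\mathbb F_q^d$, and then a uniformly random matrix vanishing on it. The density of this matrix is
$$
\nu=\frac{q^d(q^\xi-1)}{q^d-1}\ge0.
$$
We have $\sum_{y,z\in\mathbb F_q^d}\chi(y^\top mz)=q^{d+\xi(m)}$. The terms with $y=0$ or $z=0$ contribute $2q^d-1$. Each of the $(q^d-1)^2/(q-1)$ matrices of rank one equals $yz^\top$ in $q-1$ ways. It follows that
$$
\nu-1=\frac{q-1}{q^d-1}\sum_{\operatorname{rk}T=1}\chi_T,\qquad
\sum_T|\hat\nu(T)|=q^d,\qquad\|\nu-1\|^2=q-1,\qquad\|\nu\|^2=q. \tag{5.8}
$$

For $1\le s\le d$, let $f_s$ be the indicator function of $\{\xi=s\}$ divided by $p_s$. Thus $f_1=f$ and $\|f_s\|\le2q^{s^2/2}$. Separating the characters of rank zero, rank one and higher rank, write
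$$
f_s=1+\beta_s(\nu-1)+e_s.
$$
Taking the inner product with $\nu-1$ gives $\beta_s=(\nu_s-1)/(q-1)$, where $\nu_s$ is the value of $\nu$ on $\{\xi=s\}$. We have $\nu_s\ge q^s-1$ and $\nu_1\le q$. Together with (5.7), this yields
$$
\tfrac{14}{15}\le\beta_1\le1,\qquad\beta_s\ge q^{s-1}\ \ (s\ge2),\qquad\max_T|\hat e_s(T)|\le4q^{s^2/2+2-2d}. \tag{5.9}
$$

#### 5.4.2. Mixing

Write $C=C_A\times C_B$ and $\sigma_C=\sigma(C)\le1$. We claim that
$$
|\langle g_1,g_2\rangle|\le\max_T|\hat g_1(T)|\cdot\sum_T|\hat g_2(T)|\cdot\sqrt{\sigma_C}. \tag{5.10}
$$
By linearity it is enough to treat $g_2=\chi_T$. Then $g_2^{v'}(a,b)=\alpha_A(a)\alpha_B(b)$ with $|\alpha_A|=|\alpha_B|=1$.

Push the complex measure $\alpha_A/n_A$ on $C_A$ forward by $x_v$. Since $x_v$ is balanced, the image has a density $\varphi_A$ with $|\varphi_A|\le1$, and the mean of $|\varphi_A|$ is at most $|C_A|/n_A$. So $\|\varphi_A\|^2\le|C_A|/n_A$. Define $\varphi_B$ in the same way. Then
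$$
|\langle g_1,\chi_T\rangle|=\big|\mathbb E_{x,y\in\mathbb M}\,g_1(x+y)\varphi_A(x)\varphi_B(y)\big|\le\max|\hat g_1|\cdot\|\varphi_A\|\,\|\varphi_B\|
$$
by Parseval's identity and the Cauchy–Schwarz inequality. This proves (5.10).

For radial $g$, the bounds (5.7) and (5.10) give
$$
|\langle g,1\rangle-\bar g\,\sigma_C|\le2q^{1/2-d}\|g\|\sqrt{\sigma_C}. \tag{5.11}
$$
By symmetry the same holds for $\langle1,g\rangle$. From (5.8), (5.9) and (5.10) we also get
$$
|\langle e_s,\nu\rangle|,\ |\langle e_s,\nu-1\rangle|\ \le\ 4q^{s^2/2+2-d}\sqrt{\sigma_C}. \tag{5.12}
$$

#### 5.4.3. Positivity

Both $f_s$ and $\nu$ are nonnegative, so
$$
0\le\langle f_s,\nu\rangle=\langle1,\nu\rangle+\beta_s\langle\nu-1,\nu\rangle+\langle e_s,\nu\rangle.
$$
For $2\le s\le d$ it follows that
$$
\langle\nu-1,\nu\rangle\ \ge\ -q^{1-s}\Big(\langle1,\nu\rangle+4q^{s^2/2+2-d}\sqrt{\sigma_C}\Big). \tag{5.13}
$$

*Proof of (i).* Insert (5.13) with $s=2$ into the expansion of $\langle f_1,\nu\rangle$. Using $0\le\beta_1\le1$, (5.11) and (5.12), we obtain
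$$
\langle f,\nu\rangle\ge\big(1-\tfrac1q\big)\sigma_C-\big(4q^3+4q^{5/2}+2q\big)q^{-d}\sqrt{\sigma_C}.
$$

Let $\nu^+$ equal $\nu$ on $\{\xi\ge2\}$ and zero elsewhere. Its mean is the probability that a uniformly random linear map $\mathbb F_q^{d-1}\to\mathbb F_q^d$ is not injective. By a union bound over lines, this is less than $1/(q(q-1))$. Since $f\le4q$ and $\|\nu^+\|\le\sqrt q$, the bound (5.11) gives
$$
\langle f,\nu^+\rangle\le4q\langle1,\nu^+\rangle\le\frac4{q-1}\sigma_C+8q^{2-d}\sqrt{\sigma_C}.
$$

Finally, $qF\ge\nu-\nu^+$. For $q\ge16$ the last two displays therefore imply
$$
q\langle f,F\rangle\ge\tfrac23\sigma_C-6q^{3-d}\sqrt{\sigma_C}.
$$
If $\sigma_C\ge q^{10-2d}$, the subtracted term is at most $6q^{-2}\sigma_C<\sigma_C/6$. This proves (i).

*Proof of (ii).* Take $\ell=\beta_1(\nu-1)$ and $e=e_1$. The first two assertions follow from (5.11) and (5.12).

For the third, apply (5.13) with $s=\lfloor\sqrt d\rfloor$. Since $\langle1,\nu\rangle\le1+o(1)$, we get $\langle\nu-1,\nu\rangle\ge-o(1)$. Also $\langle\nu-1,1\rangle=o(1)$ by (5.11). Hence
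$$
\langle\ell,\ell\rangle=\beta_1^2\big(\langle\nu-1,\nu\rangle-\langle\nu-1,1\rangle\big)\ge-o(1).
$$

For the fourth, note that $\ell^2=\beta_1^2$ on $\{\xi=0\}$, and that $\beta_1^2p_0\ge\frac14(\frac{14}{15})^2>\frac15$. Now apply (5.11) to the indicator function of $\{\xi=0\}$. ∎

## References

[AK77] R. Ahlswede and J. Körner. On the connection between the entropies of input and output distributions of discrete memoryless channels. *Proceedings of the Fifth Conference on Probability Theory* (Braşov, 1974), 1977.

[BJS14] B. Bollobás, S. Janson and A. Scott. Packing random graphs and hypergraphs. arXiv:1408.6354.

[Del78] P. Delsarte. Bilinear forms over a finite field, with applications to coding theory. *J. Combin. Theory Ser. A* 25, 1978.

[KR13] T. Kaced and A. Romashchenko. Conditional information inequalities for entropic and almost entropic points. *IEEE Trans. Inform. Theory* 59, 2013. arXiv:1207.5742.

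[LSWW14] Y. Li, X. Sun, C. Wang and D. P. Woodruff. On the communication complexity of linear algebraic problems in the message passing model. arXiv:1407.4755.

[MMRV02] K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin. A new class of non-Shannon-type inequalities for entropies. *Commun. Inf. Syst.* 2, 2002.

[MP18] R. Matveev and J. W. Portegies. Asymptotic dependency structure of multiple signals. *Information Geometry* 1(2):237–285, 2018.

[MP19] R. Matveev and J. W. Portegies. Arrow contraction and expansion in tropical diagrams. arXiv:1905.05597.

[MP20] R. Matveev and J. W. Portegies. Tropical probability theory and an application to the entropic cone. *Kybernetika* 56(6), 2020. arXiv:1905.05351.

[MR26] R. Matveev and A. Romashchenko. Beyond mutual information: extension profiles and shape functions of random variable pairs. arXiv:2606.23849.

[SB67] O. V. Sarmanov and Z. N. Bratoeva. Probabilistic properties of bilinear expansions of Hermite polynomials. *Theory Probab. Appl.* 12, 1967.

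[SS24] A. A. Sherstov and A. A. Storozhenko. The communication complexity of approximating matrix rank. arXiv:2410.20094.

[Tao10] T. Tao. Sumset and inverse sumset theory for Shannon entropy. *Combin. Probab. Comput.* 19, 2010. arXiv:0906.4387.

[Tho96] H. Thorisson. Transforming random elements and shifting random fields. *Ann. Probab.* 24, 1996.

[ZY97] Z. Zhang and R. W. Yeung. A non-Shannon-type conditional inequality of information quantities. *IEEE Trans. Inform. Theory* 43, 1997.
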